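\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ltwo}{\mathrm{L}^2}
\newcommand{\Ck}[1]{\mathrm{C}^{#1}}
\newcommand{\un}{u_{n,\tau}^*}
\newcommand{\ut}{u_\tau^*}
\newcommand{\yn}{\mathbf{y}_n}
\newcommand{\xin}{\boldsymbol{\xi}_n}

\title{A Short Proof of the Rates of Convergence for\\ Graph Poly-Laplacian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
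Graph poly-Laplacian regression is a version of the smoothing spline problem in which the penalty is the $s$th power of the Laplacian of a random geometric graph.
Garc\'ia Trillos, Murray and Thorpe bounded, with high probability, the distance between the estimator computed from $n$ noisy labels and its continuum limit.
We give a short, self-contained proof of their theorem.
We split the Euler--Lagrange equation into $s$ second order equations and write down an approximate solution whose random residuals are averages of conditionally independent variables.
One application of Bernstein's inequality then handles the labels and the graph together.
The argument also gives a stronger estimate, which improves the rate of convergence to a smooth regression function from $n^{-\frac{s}{d+4s}}$ to the spline rate $n^{-\frac{s}{d+2s}}$, up to logarithms.
\end{abstract}

\section{Introduction} \label{sec:Intro}

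A smoothing spline estimates a function $g$ from noisy values $y_i=g(x_i)+\xi_i$ by penalising the least squares error with the squared $\Ltwo$ norm of an $s$th derivative~\cite{wahba}.
When the geometry of the data is available only through a weighted graph, derivatives can be replaced by the graph Laplacian $\Delta_n$, as in~\cite{zhu} for first order penalties and~\cite{dunlop} for higher order ones.
The estimator then solves
\begin{equation} \label{eq:EL}
\tau\Delta_n^s u+u=y,
\end{equation}
where $\tau>0$ sets the strength of the penalty.
\vspace{\baselineskip}

Garc\'ia Trillos, Murray and Thorpe~\cite{GMT} studied~\eqref{eq:EL} on a random geometric graph of length scale $\eps$ in the $d$-dimensional torus.
Their main result,~\cite[Theorem 1.2]{GMT}, compares its solution with that of a continuum equation.
Their proof passes through a noiseless problem on the graph, and uses ten lemmas, three propositions and a consistency theorem for $\Delta_n^s$.
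The noise is treated by expanding $\Delta_n^s$ into products of degree and weight matrices, with operator norms controlled through optimal transport estimates.
The consistency theorem is proved by Taylor expansions of order up to $2s$.
The resulting probability bound is informative when $n\eps^{d+4s}\gtrsim\log(n)$.
The extension to sums of powers of Laplacians by Weihs, Bertozzi and Thorpe~\cite{WBT} has the corresponding restriction.
\vspace{\baselineskip}

Other arguments are available for related problems.
For $s=1$, Garc\'ia Trillos and Murray~\cite{GM} obtain uniform estimates from the maximum principle, which is lost when $s\geq2$.
Green, Balakrishnan and Tibshirani use bounds on graph eigenvalues to prove minimax rates for $s=1$ in low dimensions~\cite{GBT1} and, at any integer smoothness, for projection onto graph eigenvectors~\cite{GBT2}.
Rosa and Rousseau~\cite{RR} treat eigenvector methods on manifolds by means of high order heat kernel approximations.
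None of these results gives the comparison in~\cite{GMT} for general $s$.
\vspace{\baselineskip}

In this paper we deduce the theorem of~\cite{GMT} from three short lemmas: an algebraic identity, a fourth order Taylor expansion, and an application of Bernstein's inequality.
There are two observations behind this.
First, the resolvent in~\eqref{eq:EL} absorbs all powers of $\tau^{1/s}\Delta_n$ up to the $s$th, so only one application of $\Delta_n$ has to be estimated at a time.
Second, $\Delta_n$ acts on average as a non-local Laplacian on the signal and as a multiplication operator on the noise, so a single ansatz covers both.
We therefore need no bounds on the degrees, operator norm or eigenvalue growth of the graph, no transport maps, no noiseless discrete problem, and no consistency theorem for $\Delta_n^s$.
The outside results that we use are textbook ones: Bernstein's inequality, elliptic regularity and the Sobolev embedding.

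Several ingredients are borrowed.
The noise part of our ansatz is the diagonal ansatz of~\cite[Section 2.1]{GMT} with the empirical degree replaced by its population value; a precursor is the barrier construction in~\cite{GM}.
Telescoping against powers of the non-local Laplacian appears in~\cite[Lemma 2.12]{GMT}, where it gives an auxiliary bound, and~\eqref{eq:Reg} below follows the argument of~\cite[Lemma 2.15]{GMT}.
Treating one graph Laplacian by Taylor expansion and concentration is standard~\cite{HAL,singer}.
Splitting a higher order equation into second order ones is familiar from mixed finite elements~\cite{CR}, and the error of a spectral filter is bounded by that of the underlying Laplacian in~\cite{levie}.
Our contribution is the way these ideas are combined.

\subsection{Discrete Operators} \label{subsec:Intro:Dis}

We work in the setting of~\cite{GMT}.
\begin{enumerate}[label=(A\arabic*)]
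\item\label{A1} \textbf{The domain:} $\Omega$ is a flat torus of dimension $d$, with distance $|x-x'|$.
\item\label{A2} \textbf{The feature vectors:} $x_1,\dots,x_n$ are independent samples from a probability measure $\mu$ on $\Omega$.
\item\label{A3} \textbf{The density:} $\dd\mu=\rho\,\dd x$, with $\rho\in\Ck{\infty}(\Omega)$ and $\rho_{\min}:=\min\rho>0$.
\item\label{A4} \textbf{The graph:} the vertex set is $\Omega_n=\{x_i\}_{i=1}^n$, and the weights are $W_{i,i}=0$ and $W_{i,k}=\eta_\eps(|x_i-x_k|)$ for $k\neq i$, where $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$. The profile $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, exceeds $\frac12$ on $[0,\frac12]$ and vanishes on $[1,\infty)$.
\item\label{A5} \textbf{The labels:} $y_i=g(x_i)+\xi_i$, where $g\in\Ck{\infty}(\Omega)$ and the $\xi_i$ are iid, centred, sub-Gaussian and independent of the feature vectors.
\end{enumerate}

\begin{remark}
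Independence of the noise from the feature vectors is implicit in~\cite{GMT}, where it is used when conditioning on the graph in Lemma 2.4.
We use sub-Gaussianity in the equivalent form
\begin{equation} \label{eq:SubG}
\bbE\, e^{\xi_1^2/K^2}\leq e \qquad\text{for some } K>0.
\end{equation}
\end{remark}

Let $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$.
We identify functions on $\Omega_n$ with vectors, such as $\yn=(y_i)_{i=1}^n$ and $\xin=(\xi_i)_{i=1}^n$, and abbreviate
\[ \|f\|_n:=\|f\|_{\Ltwo(\mu_n)}=\Big(\frac1n\sum_{i=1}^nf(x_i)^2\Big)^{\frac12}. \]
Functions on $\Omega$ are restricted to $\Omega_n$ inside this norm.
The graph Laplacian is
\[ \Delta_nf(x_i)=\frac{2}{n\eps^2}\sum_{k\neq i}W_{i,k}\big(f(x_i)-f(x_k)\big). \]
It is symmetric, and it is positive semi-definite because $\langle\Delta_nf,f\rangle_{\Ltwo(\mu_n)}=\frac{1}{n^2\eps^2}\sum_{i,k}W_{i,k}(f(x_i)-f(x_k))^2$.
For an integer $s\geq1$, the estimator $\un$ is the minimiser of
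\[ \|u-\yn\|_n^2+\tau\langle\Delta_n^su,u\rangle_{\Ltwo(\mu_n)}, \]
that is, $\un=(\Id+\tau\Delta_n^s)^{-1}\yn$.

\subsection{Continuum Operators} \label{subsec:Intro:Cont}

Fix $\eps_0\in(0,1]$ smaller than the injectivity radius of $\Omega$.
For $\eps\leq\eps_0$ the non-local and local Laplacians are
\begin{align*}
\Delta_\eps f(x)&=\frac{2}{\eps^2}\int_\Omega\eta_\eps(|x-x'|)\big(f(x)-f(x')\big)\,\dd\mu(x'),\\
\Delta_\rho f&=-\frac{\sigma_\eta}{\rho}\,\mathrm{div}(\rho^2\nabla f),\qquad\text{where }\sigma_\eta=\int_{\bbR^d}\eta(|\zeta|)\,\zeta_1^2\,\dd\zeta.
\end{align*}
The operator $\Delta_\rho$ is self-adjoint and non-negative on $\Ltwo(\mu)$.
We let $\ut$ be the minimiser of $\|u-g\|_{\Ltwo(\mu)}^2+\tau\langle\Delta_\rho^su,u\rangle_{\Ltwo(\mu)}$, so that
\begin{equation} \label{eq:ELCont}
\ut=S_\tau g,\qquad S_\tau:=(\Id+\tau\Delta_\rho^s)^{-1}.
\end{equation}

Since $\Delta_\rho$ is uniformly elliptic with smooth coefficients, interior elliptic regularity and the Sobolev embedding~\cite[Sections 6.3.1 and 5.6.3]{evans} give the following standard fact.
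If $2m>k+\frac d2$ then every $f$ in the domain of $\Delta_\rho^m$ belongs to $\Ck{k}(\Omega)$, and $\|f\|_{\Ck{k}}\leq C\sum_{\ell=0}^m\|\Delta_\rho^\ell f\|_{\Ltwo(\mu)}$.
Now $S_\tau$ is a contraction on $\Ltwo(\mu)$ that commutes with $\Delta_\rho$, so replacing $f$ by $S_\tau f$ does not increase this sum.
Hence
\begin{equation} \label{eq:Reg}
\sup_{\tau>0}\|S_\tau f\|_{\Ck{k}}<\infty\qquad\text{for all } f\in\Ck{\infty}(\Omega)\text{ and } k\geq0.
\end{equation}

\subsection{Main Results} \label{subsec:Intro:Res}

Fix $s\in\bbN$, $\alpha>1$ and $\tau_0>0$.
Throughout the paper the parameters satisfy
\begin{equation} \label{eq:Range}
n\geq2,\qquad\Big(\frac{\log(n)}{n}\Big)^{\frac1d}\leq\eps\leq\eps_0,\qquad0<\tau\leq\tau_0,
\end{equation}
and we write
\[ \delta:=\sqrt{\frac{\log(n)}{n\eps^d}},\qquad\text{so that }\frac1n\leq\delta\leq1. \]
Constants $C$ may change from line to line.
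They may depend on $s,\alpha,\tau_0,\Omega,\rho,\eta,g,K$ and on the order of any derivative being estimated, but not on $n$, $\eps$ or $\tau$.
As in~\cite{GMT}, the distance from $\un$ to $\ut$ is called the variance, and the distance from $\ut$ to $g$ the bias.

\subsubsection{\texorpdfstring{$\Ltwo$}{L2} Variance Estimates}

\begin{theorem}[\textbf{Variance Estimates}] \label{thm:Var}
Under Assumptions~\ref{A1}--\ref{A5} there is $C>1$ such that the following hold for all $n,\eps,\tau$ satisfying~\eqref{eq:Range}.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-Cn^{-\alpha}$,
\[ \|\un-\ut\|_{\Ltwo(\mu_n)}\leq C\left(\Big(1+\frac{\tau^{1/s}}{\eps}\Big)\sqrt{\frac{\log(n)}{n\eps^d}}+\frac{\eps^{2s}}{\tau}+\tau\eps^2\right). \]
\item With probability at least $1-C\big(n^{-\alpha}+ne^{-n\eps^{d+2s+2}}\big)$,
\[ \|\un-\ut\|_{\Ltwo(\mu_n)}\leq C\left(\sqrt{\frac{\log(n)}{n\eps^d}}+\frac{\eps^{2s}}{\tau}+\tau\eps\right). \]
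\end{enumerate}
\end{theorem}

Theorem 1.2 of~\cite{GMT} asserts the inequality in (ii) for $C(\log(n)/n)^{1/d}\leq\eps\leq\eps_0$ and $\tau<\tau_0$, with probability at least $1-C(n^{-\alpha}+ne^{-cn\eps^{d+4s}})$.
Since $\eps\leq1$ and $2s+2\leq4s$, it is contained in (ii), with $c=1$.

\begin{remark} \label{rem:Deriv}
The proof also controls powers of the Laplacian.
For integers $1\leq m\leq s$, with probability at least $1-Cn^{-\alpha}$,
\[ \|\Delta_n^m\un-\Delta_\rho^m\ut\|_n\leq C\left(\Big(1+\frac{\tau^{1/s}}{\eps}\Big)\frac{\delta}{\tau^{m/s}}+\frac{\eps^{2(s-m)}}{\tau}+\eps^2\right). \]
For even $s$, the case $m=\frac s2$ implies~\cite[Remark 1.4]{GMT} in the same way that (i) implies (ii).
\end{remark}

\subsubsection{\texorpdfstring{$\Ltwo$}{L2} Bias Estimates}

The first inequality below is the bias estimate of~\cite[Theorem 1.6]{GMT}.
The second allows us to evaluate the bias directly on the sample.

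\begin{theorem}[\textbf{Bias Estimates}] \label{thm:Bias}
Under Assumptions~\ref{A1}--\ref{A5}, for every $\tau>0$,
\[ \|\ut-g\|_{\Ltwo(\mu)}\leq\tau\|\Delta_\rho^sg\|_{\Ltwo(\mu)}\qquad\text{and}\qquad\|\ut-g\|_{\Ck{0}}\leq C\tau. \]
\end{theorem}

\subsubsection{\texorpdfstring{$\Ltwo$}{L2} Error Estimates}

Adding the bounds in Theorem~\ref{thm:Var}(i) and Theorem~\ref{thm:Bias} gives the total error.

\begin{corollary} \label{cor:Err}
Under Assumptions~\ref{A1}--\ref{A5} and~\eqref{eq:Range}, with probability at least $1-Cn^{-\alpha}$,
\[ \|\un-g\|_{\Ltwo(\mu_n)}\leq C\left(\Big(1+\frac{\tau^{1/s}}{\eps}\Big)\sqrt{\frac{\log(n)}{n\eps^d}}+\frac{\eps^{2s}}{\tau}+\tau\right). \]
\end{corollary}

\begin{remark}
For large $n$ take $\eps=(\log(n)/n)^{\frac{1}{d+2s}}$ and $\tau=\eps^s$.
Then $\delta=\eps^s$, and the corollary gives
\[ \|\un-g\|_{\Ltwo(\mu_n)}\leq C\Big(\frac{\log(n)}{n}\Big)^{\frac{s}{d+2s}}. \]
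The exponent obtained in~\cite[Remark 1.11]{GMT} is $\frac{s}{d+4s}$, and it is compared there with the spline exponent $\frac{s}{d+2s}$ of~\cite{stone}.
For $s=1$ the latter was already reached in~\cite{GM}, for uniform data and bounded noise.
Our constants, like those of~\cite{GMT}, depend on more than $s$ derivatives of $g$, so this is not a minimax statement over a ball in $\mathrm{H}^s$.
\end{remark}

\subsection{Outline}

Section~\ref{sec:Var} contains the proofs of Theorem~\ref{thm:Var} and Remark~\ref{rem:Deriv}, and Section~\ref{sec:Bias} the proof of Theorem~\ref{thm:Bias}.

\section{\texorpdfstring{$\Ltwo$}{L2} Variance Estimates} \label{sec:Var}

Assumptions~\ref{A1}--\ref{A5} and~\eqref{eq:Range} are in force throughout this section.
Set
\[ h=\tau^{1/s},\qquad A=h\Delta_n. \]
The equation $(\Id+A^s)z_0=\yn$, whose solution is $\un$, is equivalent to the system
\[ Az_j=z_{j+1}\quad(0\leq j<s),\qquad z_0+z_s=\yn. \]
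To solve it approximately, we introduce the deterministic functions
\[ v_j=\Delta_\eps^j\ut,\qquad b(x)=\frac{2h}{\eps^2}\int_\Omega\eta_\eps(|x-x'|)\,\dd\mu(x'),\qquad a_j=\frac{b^j}{1+b^s}, \]
and make the ansatz
\begin{equation} \label{eq:Ansatz}
z_j(x_i)=h^jv_j(x_i)+a_j(x_i)\,\xi_i,\qquad0\leq j\leq s.
\end{equation}
Its residuals are
\[ r_j=Az_j-z_{j+1}\quad(0\leq j<s),\qquad q=\yn-z_0-z_s. \]
By definition $0\leq a_j\leq1$, $a_0+a_s=1$ and $ba_j=a_{j+1}$.
Moreover $b\geq\kappa h/\eps^2$, where $\kappa=2\rho_{\min}\int_{\bbR^d}\eta(|\zeta|)\,\dd\zeta>0$.
Therefore
\begin{equation} \label{eq:aBounds}
a_0\leq b^{-s}\leq\frac{C\eps^{2s}}{\tau}\qquad\text{and}\qquad\frac{h}{\eps^2}\,a_j\leq\frac{a_{j+1}}{\kappa}\leq C\quad(0\leq j<s).
\end{equation}
We show in turn that the residuals control the error, that $q$ is small, and that each $r_j$ is small.

\subsection{Stability}

\begin{lemma} \label{lem:Stab}
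We have $\displaystyle\|\un-z_0\|_n\leq\|q\|_n+\sum_{j=0}^{s-1}\|r_j\|_n$.
\end{lemma}

\begin{proof}
The sum $\sum_{j=0}^{s-1}A^{s-1-j}r_j$ telescopes to $A^sz_0-z_s$, so
\[ (\Id+A^s)(\un-z_0)=\yn-z_0-A^sz_0=q-\sum_{j=0}^{s-1}A^{s-1-j}r_j. \]
The matrix $A$ is symmetric and positive semi-definite, and $\lambda^\ell\leq1+\lambda^s$ for $\lambda\geq0$ and $0\leq\ell\leq s$.
Thus $(\Id+A^s)^{-1}A^\ell$ is a contraction for each such $\ell$, and the lemma follows.
\end{proof}

\subsection{Non-Local-to-Local Convergence}

Because $a_0+a_s=1$, the noise cancels in $q$.
By~\eqref{eq:ELCont}, what remains is
\begin{equation} \label{eq:q}
q=g-\ut-\tau v_s=\tau\big(\Delta_\rho^s\ut-v_s\big).
\end{equation}

\begin{lemma} \label{lem:NL}
For all integers $j,k\geq0$ there is a constant $C$ such that
\[ \|v_j-\Delta_\rho^j\ut\|_{\Ck{k}}\leq C\eps^2\qquad\text{and}\qquad\|v_j\|_{\Ck{k}}\leq C. \]
\end{lemma}

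\begin{proof}
For $f\in\Ck{\infty}(\Omega)$ let $\phi_{x,\zeta}(t)=(f(x)-f(x+t\zeta))\,\rho(x+t\zeta)$, so that
\[ \Delta_\eps f(x)=\frac{2}{\eps^2}\int_{|\zeta|\leq1}\eta(|\zeta|)\,\phi_{x,\zeta}(\eps)\,\dd\zeta. \]
We expand $\phi_{x,\zeta}$ about $t=0$.
The constant term is zero.
The terms of order one and three are odd in $\zeta$ and integrate to zero.
The term of order two contributes
\[ -\int_{|\zeta|\leq1}\eta(|\zeta|)\Big(\rho\,D^2f[\zeta,\zeta]+2(\nabla f\cdot\zeta)(\nabla\rho\cdot\zeta)\Big)\,\dd\zeta=-\sigma_\eta\big(\rho\,\mathrm{tr}\,D^2f+2\nabla f\cdot\nabla\rho\big)=\Delta_\rho f. \]
Taylor's formula therefore gives
\[ (\Delta_\eps-\Delta_\rho)f(x)=\frac{\eps^2}{3}\int_{|\zeta|\leq1}\eta(|\zeta|)\int_0^1(1-t)^3\,\phi_{x,\zeta}^{(4)}(\eps t)\,\dd t\,\dd\zeta. \]
Differentiating in $x$ under the integrals, we obtain
\begin{equation} \label{eq:Taylor}
\|(\Delta_\eps-\Delta_\rho)f\|_{\Ck{k}}\leq C\eps^2\|f\|_{\Ck{k+4}}.
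\end{equation}

We now argue by induction on $j$, for all $k$ at once.
For each $j$ the second claim follows from the first and~\eqref{eq:Reg}.
The first claim is trivial for $j=0$, and it passes from $j$ to $j+1$ by~\eqref{eq:Taylor} and
\[ v_{j+1}-\Delta_\rho^{j+1}\ut=(\Delta_\eps-\Delta_\rho)v_j+\Delta_\rho\big(v_j-\Delta_\rho^j\ut\big). \qedhere \]
\end{proof}

\subsection{Averaging the Sample and the Noise}

We use Bernstein's inequality in its moment form~\cite[Theorem 2.10]{BLM}.
If at most $n$ independent random variables $Y_k$ satisfy $\bbE|Y_k|^p\leq\frac{p!}{2}\theta B^p$ for some $\theta,B>0$ and all integers $p\geq2$, then
\begin{equation} \label{eq:Bern}
\bbP\Big(\Big|\sum_k(Y_k-\bbE Y_k)\Big|\geq B\big(\sqrt{2n\theta t}+t\big)\Big)\leq2e^{-t}\qquad\text{for all } t>0.
\end{equation}

\begin{lemma} \label{lem:Conc}
Let $M_i=1+\frac h\eps+|\xi_i|$.
With probability at least $1-2sn^{-\alpha}$,
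\[ |r_j(x_i)|\leq C\delta M_i\qquad\text{for all }1\leq i\leq n\text{ and }0\leq j<s. \]
\end{lemma}

\begin{proof}
Fix $i$ and $j$, condition on $(x_i,\xi_i)$, and write $\bbE_i$ for the conditional expectation.
Then $Az_j(x_i)=\frac1n\sum_{k\neq i}Y_k$, where the variables
\[ Y_k=\frac{2h}{\eps^2}\,\eta_\eps(|x_i-x_k|)\big(z_j(x_i)-z_j(x_k)\big),\qquad k\neq i, \]
are iid, because $z_j(x_k)$ is a fixed function of $(x_k,\xi_k)$.
The term containing $\xi_k$ has mean zero, so
\[ \bbE_iY_k=h^{j+1}\Delta_\eps v_j(x_i)+b(x_i)a_j(x_i)\,\xi_i=z_{j+1}(x_i). \]
Consequently
\begin{equation} \label{eq:rj}
r_j(x_i)=\frac1n\sum_{k\neq i}(Y_k-\bbE_iY_k)-\frac1n z_{j+1}(x_i).
\end{equation}
By Lemma~\ref{lem:NL} and $h\leq\tau_0^{1/s}$ we have $\|h^\ell v_\ell\|_{\Ck{1}}\leq C$ for $0\leq\ell\leq s$.
In particular, the last term of~\eqref{eq:rj} is at most $CM_i/n\leq C\delta M_i$ in absolute value.
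The same bound, together with~\eqref{eq:aBounds}, shows that if $|x_i-x_k|\leq\eps$ then
\[ |Y_k|\leq C\eps^{-d}\Big(\frac h\eps+|\xi_i|+|\xi_k|\Big)\leq C\eps^{-d}M_i\,(1+|\xi_k|). \]
Otherwise $Y_k=0$.
The event $|x_i-x_k|\leq\eps$ has probability at most $C\eps^d$ and is independent of $\xi_k$.
Also $\bbE(1+|\xi_k|)^p\leq p!\,\bbE e^{1+|\xi_k|}\leq Cp!$ by~\eqref{eq:SubG}.
So the moment condition holds with $\theta=\eps^d$ and $B=C\eps^{-d}M_i$.

Take $t=(\alpha+1)\log(n)$ in~\eqref{eq:Bern}.
Outside an event of conditional probability at most $2n^{-\alpha-1}$, the first term of~\eqref{eq:rj} is bounded in absolute value by $CM_i(\delta+\delta^2)\leq C\delta M_i$.
Averaging over $(x_i,\xi_i)$ and taking a union bound over $i$ and $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Var}}

\begin{proof}[Proof of Theorem~\ref{thm:Var}]
Markov's inequality and~\eqref{eq:SubG} give $\bbP(\|\xin\|_n^2>2K^2)\leq e^{-2n}(\bbE e^{\xi_1^2/K^2})^n\leq e^{-n}$.
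Hence, with probability at least $1-Cn^{-\alpha}$, we have both $\|\xin\|_n\leq C$ and the conclusion of Lemma~\ref{lem:Conc}.
On this event
\begin{equation} \label{eq:Three}
\|r_j\|_n\leq C\Big(1+\frac h\eps\Big)\delta,\qquad\|q\|_n\leq C\tau\eps^2,\qquad\|z_0-\ut\|_n=\|a_0\xin\|_n\leq\frac{C\eps^{2s}}{\tau}.
\end{equation}
The second bound comes from~\eqref{eq:q} and Lemma~\ref{lem:NL}, and the third from~\eqref{eq:aBounds}.
Lemma~\ref{lem:Stab} and the triangle inequality now give (i).

In (ii) we may assume $n\eps^{d+2s+2}\geq\log(n)$, since otherwise the stated probability is negative.
This means that $\delta\leq\eps^{s+1}$, and so
\[ \frac h\eps\,\delta\leq\Big(1+\frac{h^s}{\eps^s}\Big)\delta\leq\delta+\tau\eps. \]
As $\tau\eps^2\leq\tau\eps$, (ii) follows from (i).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:Deriv}]
Telescoping separately on either side of the index $m$ gives
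\[ (\Id+A^s)(A^m\un-z_m)=A^mq+\sum_{j=0}^{m-1}A^{m-1-j}r_j-\sum_{j=m}^{s-1}A^{s+m-1-j}r_j. \]
Every exponent on the right lies between $0$ and $s$, so $\|A^m\un-z_m\|_n\leq\|q\|_n+\sum_j\|r_j\|_n$, as in Lemma~\ref{lem:Stab}.
Divide by $h^m$ and use~\eqref{eq:Three}, noting that $h^{-m}\tau\leq C$.
It remains to compare $h^{-m}z_m=v_m+h^{-m}a_m\xin$ with $\Delta_\rho^m\ut$.
Lemma~\ref{lem:NL} gives $\|v_m-\Delta_\rho^m\ut\|_n\leq C\eps^2$, while $h^{-m}a_m\leq h^{-m}b^{m-s}\leq C\eps^{2(s-m)}/\tau$.
\end{proof}

\section{\texorpdfstring{$\Ltwo$}{L2} Bias Estimates} \label{sec:Bias}

By~\eqref{eq:ELCont},
\[ \ut-g=-\tau S_\tau\Delta_\rho^sg. \]
The first inequality of Theorem~\ref{thm:Bias} holds because $S_\tau$ is a contraction on $\Ltwo(\mu)$.
The second is~\eqref{eq:Reg} with $f=\Delta_\rho^sg$ and $k=0$. \qed

\end{document}
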